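# Which Priors Give Fixed-Confidence Guarantees for Bayesian Best-Arm Identification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang et al. (2020) showed that the sampling rules TTTS and T3C, stopped when the posterior probability of one arm is large, are $\delta$-correct and asymptotically $\beta$-optimal for Gaussian bandits. They used a flat improper prior, as a simplification. We determine exactly how far their theorem extends to other i.i.d. priors of full support. It holds, for a suitable threshold, if and only if short intervals receive a uniformly positive share of the prior mass around them. For every other prior, every $\delta$-correct threshold loses an unbounded factor in sample complexity. Laplace and Student priors satisfy the condition. Gaussian priors do not: whatever the time-dependent threshold, the strategy is then no better than a random guess in the worst case, or it fails to stop with positive probability. The obstruction lies entirely in the stopping rule, since both sampling rules remain optimal under every proper prior of full support.

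## 1 Introduction

In best-arm identification (BAI), a learner draws rewards from $K\ge2$ unknown distributions, called arms, and must name the one with the largest mean. We consider Gaussian arms $\mathcal N(\mu_i,1)$ with $\mu\in\mathbb R^K$ and a unique best arm $I^\star$. A strategy has a sampling rule $I_n$, a stopping time $\tau$ and a recommendation $J_\tau$. It is *$\delta$-correct* if $\mathbb P_\mu[\tau<\infty,\,J_\tau\ne I^\star]\le\delta$ for all such $\mu$. Its *sample complexity* is $\mathbb E_\mu[\tau]$.

Russo (2016) introduced Top-Two Thompson Sampling (TTTS) and found its posterior convergence rate for bounded parameter sets. Qin et al. (2017) gave a fixed-confidence analysis of a related rule, using the frequentist Chernoff stopping rule of Garivier and Kaufmann (2016). Shang et al. (2020) analyzed TTTS and their variant T3C with a *Bayesian* stopping rule. They describe Gaussian priors $\mathcal N(0,\kappa^2)$, but prove their theorem for the flat limit $\kappa=\infty$. Later analyses cover more sampling rules and reward distributions with Chernoff-type stopping (Jourdan et al., 2022; Jourdan and Degenne, 2023; Bandyopadhyay et al., 2024). Jang et al. (2024) allow proper priors, but average the error over the prior. To our knowledge, it was not known which priors give the fully Bayesian strategy a frequentist guarantee.

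Several related ideas are classical. The influence of a prior on a distant observation depends on its tails (Dawid, 1973; O'Hagan, 1979; Pericchi and Sansó, 1995). Uniform lower bounds on the prior mass of small balls govern uniform posterior consistency in multinomial models (Diaconis and Freedman, 1990), and our condition is a noncompact analogue of theirs. Robustness to optional stopping depends on the prior (de Heide and Grünwald, 2021), and so does the regret of Thompson sampling (Honda and Takemura, 2014). Our lower bounds must in addition defeat every threshold sequence, including those with an arbitrary burn-in, under the adaptive allocations of TTTS and T3C.

**Contributions.** (1) We characterize the i.i.d. priors for which the guarantee of Shang et al. holds, and show that no prior loses only a constant factor. (2) We prove that for Gaussian priors, and for densities proportional to $e^{-|\theta|^p}$ with $p>1$, no threshold gives any useful guarantee. (3) We give an explicit threshold for log-Lipschitz priors. (4) We prove that the sampling rules are optimal under general, possibly dependent, priors. (5) We show that a standard hierarchical prior needs a log-threshold linear in $K$, even for means in $[0,1]$.

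**Outline.** Section 2 recalls the strategies and Section 3 introduces the condition on the prior. Section 4 contains the characterization. Section 5 treats the sampling rules and Section 6 the hierarchical example. Three longer proofs are in the appendices.

## 2 Bayesian BAI Strategies

### 2.1 Sampling rules

A *prior* is a Borel measure $\Pi$ on $\mathbb R^K$ that has full support, gives no mass to the hyperplanes $\{\theta_i=\theta_j\}$, and satisfies $\int e^{-c\|\theta\|}d\Pi<\infty$ for some $c\ge0$. The flat prior is included. The prior is *i.i.d.* if $\Pi=\pi^{\otimes K}$, in which case $\pi$ is atomless with full support.

The first $K$ rounds pull each arm once. After $n\ge K$ rounds, arm $i$ has $T_{n,i}$ pulls and empirical mean $\mu_{n,i}$. The posterior is
$$\Pi_n(d\theta)\propto e^{-Q_n(\theta)}\,\Pi(d\theta),\qquad Q_n(\theta)=\tfrac12\sum_iT_{n,i}(\theta_i-\mu_{n,i})^2 .$$
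The optimal action probabilities and the transportation costs are
$$a_{n,i}=\Pi_n\Big[\theta_i>\max_{j\ne i}\theta_j\Big]\in(0,1),\qquad W_n(i,j)=\min_{\theta_j\ge\theta_i}Q_n(\theta)=\frac{(\mu_{n,i}-\mu_{n,j})_+^2}{2(1/T_{n,i}+1/T_{n,j})}.$$

Fix $\beta\in(0,1)$ and let $b=\min(\beta,1-\beta)$. Both sampling rules draw a *leader* $i$ with probability $a_{n,i}$ and pull it with probability $\beta$. Otherwise they pull a *challenger* $j\ne i$:

- TTTS draws $j$ with probability $a_{n,j}/(1-a_{n,i})$.
- T3C takes a minimizer of $W_n(i,\cdot)$, breaking ties uniformly.

### 2.2 Stopping and recommendation rules

Given deterministic thresholds $c_{n,\delta}\in[0,1]$, the Bayesian rules are
$$\tau_\delta=\inf\Big\{n\ge K:\max_ia_{n,i}\ge c_{n,\delta}\Big\},\qquad J_n\in\arg\max_ia_{n,i}.$$
No monotonicity is assumed. The value $c_{n,\delta}=1$ forbids stopping at time $n$.

We use one deviation inequality. Let $\mathcal C$ be the function $\mathcal C^{g_G}$ of Kaufmann and Koolen (2021), which satisfies $\mathcal C(x)/x\to1$ as $x\to\infty$, and let
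$$d_{n,\delta}=4\ln(4+\ln(n+1))+2\,\mathcal C\big(\tfrac12\ln((K-1)/\delta)\big).$$
Under any sampling rule (Shang et al., 2020, proof of Theorem 2),
$$\mathbb P_\mu\big[\exists n,\ \exists i\ne I^\star:\ W_n(i,I^\star)\ge d_{n,\delta}\big]\le\delta. \tag{1}$$

**Useful notation.** We realize the successive rewards of arm $i$ as $\mu_i+\xi_{i,1},\mu_i+\xi_{i,2},\dots$, with independent standard normal noise $\xi$. For an i.i.d. prior, the posterior of an arm with $T$ pulls and empirical mean $x$ is
$$\pi_{T,x}(d\theta)\propto e^{-T(\theta-x)^2/2}\pi(d\theta).$$
We write $q(x)$ for the median of $\pi_{1,x}$, and $\Phi$ for the standard normal distribution function.

## 3 Optimality and a Condition on the Prior

For $\omega\in\mathbb R_+^K$, let
$$w_{ij}(\omega)=\frac{(\mu_i-\mu_j)_+^2\,\omega_i\omega_j}{2(\omega_i+\omega_j)},$$
with $0/0=0$. Let $\Gamma_\beta^\star(\mu)$ be the maximum of $\min_{j\ne I^\star}w_{I^\star j}(\omega)$ over probability vectors with $\omega_{I^\star}=\beta$. The maximizer $\omega^\beta$ is unique, and $w_{I^\star j}(\omega^\beta)=\Gamma^\star_\beta$ for all $j\ne I^\star$ (Russo, 2016; Shang et al., 2020, Proposition 1). Since $\Gamma_\beta^\star(\lambda\mu)=\lambda^2\Gamma_\beta^\star(\mu)$ for $\lambda>0$, this quantity takes every positive value.

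We call a strategy *asymptotically $\beta$-optimal* if, for every $\mu$ with distinct means, $T_{n,I^\star}/n\to\beta$ almost surely and
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\le\frac1{\Gamma^\star_\beta(\mu)}.$$

Let $B(x,r)$ be the closed sup-norm ball.

**Definition 1.** A measure $\Pi$ is *uniformly spread* if, for every $\varepsilon\in(0,1)$,
$$A(\varepsilon):=\sup_x\ \ln\frac{\Pi(B(x,1))}{\Pi(B(x,\varepsilon))}<\infty .$$

The product $\pi^{\otimes K}$ is uniformly spread if and only if $\pi$ is. The condition holds when the log-density has uniformly bounded oscillation on unit balls, which covers flat, Laplace, logistic and Student priors. The density $e^{-|\theta|^p}$, $p>0$, satisfies it exactly when $p\le1$. Heavy tails alone are not enough: the analytic density $(1+\theta^2)^{-(2+\sin\theta)}$ violates it along $x=\pi/2+2k\pi$.

## 4 Fixed-Confidence Analysis

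**Theorem 1.** Fix $K\ge2$, $\beta\in(0,1)$ and an i.i.d. prior. Couple TTTS or T3C with the Bayesian stopping rule. The following are equivalent.

- (a) The prior is uniformly spread.
- (b) Some thresholds are $\delta$-correct under every sampling rule and make this strategy asymptotically $\beta$-optimal.
- (c) Some thresholds are $\delta$-correct under this sampling rule, and there is a constant $C$ such that $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\le C/\Gamma_\beta^\star(\mu)$ for all $\mu$ with distinct means.

Clearly (b) implies (c). The **first step** shows that (a) implies (b), even for dependent priors.

**Theorem 2.** For every uniformly spread prior, there are thresholds satisfying (b). If the prior is i.i.d. with an $L$-Lipschitz log-density, one may take
$$c_{n,\delta}=\Phi\big(\sqrt{2d_{n,\delta}}+\sqrt2\,L\big).$$

The **second step** is the lower bound. In each of its two cases, $\Gamma_\beta^\star$ times the right-hand side is unbounded over $\mu$, so (c) implies (a).

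**Theorem 3.** Suppose that the prior is i.i.d. and not uniformly spread, and that the thresholds are $\delta$-correct under TTTS, or under T3C, for every $\delta$.

(i) If $\sup_x|q(x)-x|=\infty$, then on every instance, however easy,
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\ge\frac1{\ln(1/b)}.$$
If the thresholds are $\delta$-correct under every sampling rule and $\delta<1/10$, then $c_{n,\delta}=1$ for all $n>K$.

(ii) If $\sup_x|q(x)-x|<\infty$, there is $g>0$, depending only on $\pi$, such that every $\mu$ with distinct means and $\Gamma_\beta^\star\le bg^2/6$ satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\ge\frac{b^2g^2}{144\,(\Gamma_\beta^\star)^2}.$$

In case (ii), the cost grows at least like the inverse *fourth* power of the gaps. The **last step** sharpens the lower bound for the usual light-tailed priors.

**Theorem 4.** Let $\pi$ have density $e^{-V}$, where $V$ is convex and differentiable, $V'(\theta)\to\infty$ and $V'(\theta+1)/V'(\theta)\to1$ as $\theta\to\infty$. Let $\delta<1-1/K$. If the thresholds are $\delta$-correct under TTTS or T3C, then $c_{n,\delta}<1$ for only finitely many $n$, and $\mathbb P_\mu[\tau_\delta=\infty]>0$ for every $\mu$. If $\delta<\beta(1-1/K)$, then $c_{n,\delta}=1$ for all $n>K$.

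This covers every Gaussian prior and every density proportional to $e^{-|\theta|^p}$ with $p>1$. The error level $1-1/K$ is that of a uniform guess.

### 4.1 Core ingredients

**Lemma 1 (ties).** Consider a $\delta$-correct strategy. If $k\ge2$ arms share the largest mean of $\mu$, then $\mathbb P_\mu[\tau_\delta\le n]\le\delta k/(k-1)$ for all $n$. Consequently, if the sampling rule does not depend on $\delta$ and the strategy is $\delta$-correct for every $\delta$, then $\mathbb P_\mu[\tau_\delta\le n]\to0$ as $\delta\to0$, for every $\mu$ and $n$.

*Proof.* The laws of the first $n$ rounds under $\mu$ and $\mu'$ are equivalent, with relative entropy at most $n\|\mu-\mu'\|_\infty^2/2$. They are therefore continuous in total variation. For each top arm $i$, approximate $\mu$ by instances with distinct means and best arm $i$. This gives $\mathbb P_\mu[\tau_\delta\le n,\,J_{\tau_\delta}\ne i]\le\delta$. Summing over the $k$ top arms proves the first claim. The second follows by absolute continuity with respect to a tied instance. ∎

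**Lemma 2 (tilting).** The law $\pi_{T,x}$ is stochastically increasing in $x$. For $h,s>0$,
$$\pi_{T,x-h}[\theta\ge y+s]\le\frac{e^{-Ths}}{\pi_{T,x}[\theta\le y]},\qquad \pi_{T,x+h}[\theta\le y-s]\le\frac{e^{-Ths}}{\pi_{T,x}[\theta\ge y]}.$$
In particular, $\pi_{T,x}$ and $q(x)$ escape to $\pm\infty$ as $x\to\pm\infty$.

*Proof.* We have $\pi_{T,x\pm h}\propto e^{\pm Th\theta}\pi_{T,x}$, a monotone likelihood ratio. For each inequality, bound the normalizing constant below by its part on the half-line ending at $y$. Full support gives the last claim. ∎

With two arms, TTTS and T3C coincide, and each arm is pulled with conditional probability at least $b$. Let $\mathbb P^{(2)}_x$ denote this two-armed process when both means equal $x$.

**Lemma 3 (reduction to two arms).** Suppose that the prior is i.i.d. and the thresholds are $\delta$-correct under TTTS or T3C. For all $x$ and $n\ge K$, with $N=n-K+2$,
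$$\mathbb P_x^{(2)}\big[\min(a_{N,1},a_{N,2})<1-c_{n,\delta}\big]\le2\delta.$$

*Proof.* Take $\mu=(x,x,-M,\dots,-M)$, condition on the noise, and let $M\to\infty$. Fix a sequence of pulls in $\{1,2\}$ for rounds $K+1,\dots,n$. Along it, Lemma 2 shows that $a_{t,k}\to0$ for $k\ge3$, while $a_{t,1}$ and $a_{t,2}$ tend to their two-armed values, which lie in $(0,1)$. Moreover, $W_t(1,k)$ and $W_t(2,k)$ tend to infinity for $k\ge3$.

Under either rule, the probability of the sequence thus tends to its two-armed probability. By Fatou's lemma, the left-hand side is at most $\liminf_M\mathbb P_\mu[\tau_\delta\le n]$. Lemma 1 bounds this by $2\delta$. ∎

### 4.2 Proof of Theorem 2

We first bound the posterior uniformly over all data.

**Lemma 4.** If $\Pi$ is uniformly spread, then for every $\eta\in(0,1)$ there is a constant $B_\eta\ge0$ such that, for every history and all $i\ne j$,
$$-\ln\Pi_n[\theta_j>\theta_i]\le(1+\eta)W_n(i,j)+\eta n+B_\eta .$$

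*Proof.* Let $x$ be the vector of empirical means, $W=W_n(i,j)$ and $A=A(1/2)$. Rescale $\Pi$ so that $\Pi(B(x,1/2))=1$. If $\|y-y'\|_\infty\le1/2$, then $B(y,1/2)\subset B(y',1)$. Chaining this inclusion gives
$$|\ln\Pi(B(y,1/2))|\le A(1+2\|y-x\|_\infty)\quad\text{for all }y. \tag{2}$$
Cover $\mathbb R^K$ by the balls of radius $1/2$ centered on $x+\mathbb Z^K$. Since $Q_n(\theta)\ge\|\theta-x\|_2^2/2$, (2) bounds $\int e^{-Q_n}d\Pi$ above by a constant independent of the history.

Let $\theta^\star$ minimize $Q_n$ on $\{\theta_j\ge\theta_i\}$, so that $\|\theta^\star-x\|_\infty\le\sqrt{2W}$. The ball of radius $\varepsilon$ around $\theta^\star+2\varepsilon(e_j-e_i)$ lies in $\{\theta_j>\theta_i\}$. On this ball,
$$Q_n\le(1+\eta/2)W+(1+2/\eta)\,9\varepsilon^2n/2.$$
By Definition 1 and (2), the log-mass of the ball is at least $-A(\varepsilon)-A(1+2\sqrt{2W}+4\varepsilon)$. Choose $\varepsilon$ with $(1+2/\eta)9\varepsilon^2/2\le\eta$, and use $2A\sqrt{2W}\le\eta W/2+4A^2/\eta$. ∎

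Define the thresholds by
$$-\ln(1-c_{n,\delta})=1+\inf_{0<\eta<1}\big\{(1+\eta)d_{n,\delta}+\eta n+B_\eta\big\}.$$
If $a_{n,i}\ge c_{n,\delta}$ for some $i\ne I^\star$, then $\Pi_n[\theta_{I^\star}>\theta_i]\le1-c_{n,\delta}$. Lemma 4 forces $W_n(i,I^\star)\ge d_{n,\delta}$, and (1) gives $\delta$-correctness under any sampling rule.

For an $L$-Lipschitz log-density, likelihood ratios show that $\pi_{T,x}$ lies stochastically between $\mathcal N(x-L/T,1/T)$ and $\mathcal N(x+L/T,1/T)$. With $s^2=1/T_{n,i}+1/T_{n,I^\star}\le2$, we get
$$\Pi_n[\theta_{I^\star}>\theta_i]\ge\Phi\Big(\frac{\mu_{n,I^\star}-\mu_{n,i}}s-Ls\Big)\ge\Phi\big(-\sqrt{2W_n(i,I^\star)}-\sqrt2L\big).$$
An error with the explicit threshold therefore also forces $W_n(i,I^\star)\ge d_{n,\delta}$.

It remains to bound the sample complexity. Fix $\eta<\min(1,\Gamma^\star_\beta/3)$ and let $\ell_\delta=2\,\mathcal C(\frac12\ln((K-1)/\delta))\sim\ln(1/\delta)$. For $n$ beyond some $n_0$ independent of $\delta$, both thresholds satisfy
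$$-\ln(1-c_{n,\delta})\le(1+\eta)\ell_\delta+2\eta n.$$
Theorem 5 below gives $T_{n,I^\star}/n\to\beta$. It also gives events $E_n$ with summable failure probabilities on which $-\ln(1-a_{n,I^\star})\ge(\Gamma_\beta^\star-\eta)n$, after enlarging $n_0$. Thus $\tau_\delta\le n$ on $E_n$ as soon as $n\ge n_0$ and $(\Gamma^\star_\beta-3\eta)n\ge(1+\eta)\ell_\delta$. Hence
$$\mathbb E_\mu[\tau_\delta]\le n_0+1+\frac{(1+\eta)\ell_\delta}{\Gamma_\beta^\star-3\eta}+\sum_n\mathbb P_\mu[E_n^c].$$
Let $\delta\to0$ and then $\eta\to0$. ∎

### 4.3 Proof of Theorem 3

**Case (i).** An unbounded posterior bias lets two arms with almost equal empirical means have almost perfectly ordered posteriors. The next lemma, proved in Appendix A, makes this precise.

**Lemma 5.** Suppose $\sup_x|q(x)-x|=\infty$. For every integer $m\ge2$ and all $h,\rho>0$, there are $x\in\mathbb R$ and $\sigma\in\{-1,1\}$ with the following property. If $\sigma(u-x)\ge h$ and $\sigma(u'-x)\le-h$, then independent draws $\theta\sim\pi_{1,u}$ and $\theta'\sim\pi_{m,u'}$ satisfy $\sigma(\theta-\theta')>0$ with probability at least $1-\rho$.

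Suppose $n>K$ and $c_{n,\delta}<1$. Apply the lemma with $m=n-K+1$, $\rho<1-c_{n,\delta}$, and $h$ so small that $\Phi(-h)\Phi(-h\sqrt m)\ge1/5$.

Under $\mathbb P_x^{(2)}$, the first reward $u$ of arm 1 and the average $u'$ of the first $m$ rewards of arm 2 meet the lemma's conditions with probability at least $1/5$. Given the noise, the $n-K$ rounds after initialization all go to arm 2 with probability at least $b^{n-K}$. Lemma 3 yields $b^{n-K}\le10\delta$.

So the rule cannot stop at any time $n$ with $0<n-K<\ln(1/(10\delta))/\ln(1/b)$. By Lemma 1, it stops at time $K$ with vanishing probability. This proves the lower bound.

For the second claim, use the sampling rule that always pulls arm 2 after initialization. The argument of Lemma 3 applies to it as well, and the factor $b^{n-K}$ disappears. Thus $c_{n,\delta}<1$ would imply $1/5\le2\delta$.

**Case (ii).** Here some translates of the prior converge to a measure with a hole in its support. Near the middle of the hole, moving the empirical means by $\eta$ costs order $\eta^2N$ in log-probability but produces posterior log-odds of order $\eta N$. The next lemma is proved in Appendix B.

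**Lemma 6.** In case (ii), there is $g>0$ such that, for every $\eta\in(0,g]$ and every $N\ge N_0(\eta)$, some $x$ satisfies
$$\mathbb P_x^{(2)}\big[a_{N,2}<e^{-bg\eta N/3}\big]\ge\tfrac14e^{-4\eta^2N}.$$

Take $\eta=6\Gamma_\beta^\star/(bg)\le g$ and $N=n-K+2$. Lemmas 3 and 6 give
$$1-c_{n,\delta}<e^{-2\Gamma_\beta^\star N}\qquad\text{whenever}\quad N_0(\eta)\le N<\frac{\ln(1/(8\delta))}{4\eta^2}. \tag{3}$$
By Theorem 5, almost surely $1-\max_ia_{n,i}=e^{-(\Gamma_\beta^\star+o(1))n}$. So for every $\zeta>0$ there is a deterministic $n_1\ge N_0(\eta)+K$ such that, with probability at least $1-\zeta$, we have $1-\max_ia_{n,i}>e^{-2\Gamma_\beta^\star N}$ for all $n\ge n_1$. On that event, the rule does not stop at any $n\ge n_1$ in the range (3).

By Lemma 1, $\mathbb P_\mu[\tau_\delta\le n_1]\to0$. Therefore
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\ge\frac{1-\zeta}{4\eta^2}.$$
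Letting $\zeta\to0$ gives the claim. ∎

### 4.4 Proof of Theorem 4

We show that, far from the prior's center, the posterior ranks the arms by their numbers of pulls.

The mode $r$ of $\pi_{T,u}$ solves $V'(r)=T(u-r)$. The potential $U(\theta)=V(\theta)+T(\theta-u)^2/2$ is $1$-strongly convex. Integration by parts gives
$$\pi_{T,u}[(\theta-r)^2]\le\pi_{T,u}[(\theta-r)U'(\theta)]=1.$$

Fix $T<T'$ and let $u,u'=x+O(1)$ with $x\to\infty$. Then $r\to\infty$, and $u-r=V'(r)/T\to\infty$. For each fixed $s>0$, the potential of $\pi_{T',u'}$ has derivative
$$V'(r+s)-T'(u'-r-s)=(T-T'+o(1))(u-r)<0$$
at $r+s$. The mode of $\pi_{T',u'}$ thus exceeds $r$ by an amount tending to infinity. By the second-moment bound, the arm with $T'$ pulls beats the arm with $T$ pulls with posterior probability tending to one.

Let $K<n_1<\dots<n_k$ be times with $c_{n,\delta}<1$. Take $\mu=(x,\dots,x)$, condition on the noise, and let $x\to\infty$. Only finitely many count vectors can occur up to time $n_k$. So at each round $n_l$, uniformly over the past pulls, the leader is one of the most-pulled arms with probability $1-o(1)$.

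With probability $\beta$ this leader is pulled. It then becomes the unique most-pulled arm, its optimal action probability is $1-o(1)$, and the rule stops. By Fatou's lemma,
$$\liminf_{x\to\infty}\mathbb P_\mu[\tau_\delta\le n_k]\ge1-(1-\beta)^k.$$
Lemma 1 now gives $\delta\ge(1-1/K)(1-(1-\beta)^k)$. This bounds $k$ when $\delta<1-1/K$, and forces $k=0$ when $\delta<\beta(1-1/K)$.

Finally, choose $\bar n$ such that $c_{n,\delta}=1$ for all $n>\bar n$. On a fully tied instance, Lemma 1 gives $\mathbb P[\tau_\delta\le\bar n]<1$. The laws of the first $\bar n$ rounds are equivalent, so $\mathbb P_\mu[\tau_\delta>\bar n]>0$ for every $\mu$. On this event, $\tau_\delta=\infty$. ∎

## 5 Optimal Posterior Convergence

The sampling rules need neither independence nor uniform spread.

**Theorem 5.** Run TTTS or T3C with any prior on an instance with distinct means. There are events $E_n$ with $\sum_n\mathbb P_\mu[E_n^c]<\infty$ such that, uniformly on $E_n$,
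$$\frac{T_n}n\to\omega^\beta,\qquad-\frac1n\ln(1-a_{n,I^\star})\to\Gamma_\beta^\star,\qquad\frac1n\min_{j\ne I^\star}W_n(I^\star,j)\to\Gamma^\star_\beta .$$
In particular, these limits hold almost surely.

The proof is in Appendix C and uses none of the results of Section 4. The Chernoff rule stops when $\max_i\min_{j\ne i}W_n(i,j)>d_{n,\delta}$. By the third limit and the computation ending Section 4.2, it is asymptotically $\beta$-optimal under every prior. Shang et al. found the Bayesian and Chernoff rules to be close under the flat prior. Under a Gaussian prior, Theorems 4 and 5 show that the first cannot be calibrated while the second remains optimal.

## 6 A Hierarchical Prior

The preceding lower bounds use correctness on instances with large means. With dependent priors, a large cost already appears on $[0,1]^K$.

Draw a common variance from the inverse-gamma law with parameters $(1/2,1/2)$, and then draw centered Gaussian means with that variance. The resulting prior has density proportional to $p(\theta)=(1+\|\theta\|_2^2)^{-(K+1)/2}$. It is uniformly spread and has standard Cauchy marginals. For the i.i.d. prior with the same marginals, Theorem 2 with $L=1$ gives
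$$-\ln(1-c_{n,\delta})=O\big(\ln(K/\delta)+\ln\ln(n+1)\big).$$

**Proposition 1.** Under the hierarchical prior, let the thresholds be $\delta$-correct on $[0,1]^K$ under every sampling rule, with $\delta\le0.4$. Then $-\ln(1-c_{n,\delta})\ge K/13-C_0$ for all $n\ge4000K^2$, where $C_0$ is an absolute constant.

*Proof.* Take $\mu=(1,1,0,\dots,0)$. Use a fixed design of $n$ pulls with one pull of arm 1 and at least $4000K$ pulls of every other arm. Primes denote coordinates $2,\dots,K$. With probability at least $0.85$,
$$|\mu_{n,1}-1|\le2\qquad\text{and}\qquad\sum_{k\ge2}T_{n,k}(\mu_{n,k}-\mu_k)^2\le10K.$$
On this event, $\|\mu_n'-\mu'\|_2\le0.05$.

Let $F$ be the flat-prior posterior, so that $\Pi_n\propto pF$, and let $S=\{\|\theta'-\mu'\|_2\le0.1\}$. Then
$$F[S^c]\le\mathbb P[\chi^2_{K-1}>10K]\le2^{K/2}e^{-2.5K}\le e^{-2K}.$$
On $S$, arm 2 can fail to be best only if $\theta_1\ge\theta_2\ge0.9$, and then $p\le2.62^{-(K+1)/2}$. On $S\cap\{|\theta_1|\le0.1\}$ we have $p\ge2.22^{-(K+1)/2}$, and the $F$-mass of this set is bounded below by an absolute constant. Since $p\le1$ everywhere,
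$$1-a_{n,2}\le C\,2.22^{(K+1)/2}\big(2.62^{-(K+1)/2}+e^{-2K}\big)\le e^{C_0-K/13}.$$
If $1-c_{n,\delta}$ were at least this bound, the rule would stop by time $n$ with probability at least $0.85>2\delta$. This contradicts Lemma 1, whose approximating instances can be taken in $[0,1]^K$. ∎

## 7 Conclusion

Among i.i.d. priors, the fixed-confidence guarantee for the fully Bayesian TTTS and T3C strategies extends exactly to the uniformly spread ones. Outside this class, every threshold loses an unbounded factor, and conjugate Gaussian priors admit no useful threshold at all.

Our upper bounds keep the distinct-means assumption of Shang et al. For dependent priors we have shown only that uniform spread is sufficient. It also remains open whether Proposition 1 holds when correctness is required only under TTTS or T3C.

## References

- Bandyopadhyay, A., Juneja, S., and Agrawal, S. (2024). Optimal top-two method for best arm identification and fluid analysis. arXiv:2403.09123.
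- Dawid, A. P. (1973). Posterior expectations for large observations. *Biometrika*.
- de Heide, R. and Grünwald, P. (2021). Why optional stopping can be a problem for Bayesians. *Psychonomic Bulletin & Review*.
- Diaconis, P. and Freedman, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Annals of Statistics*.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.
- Jang, K., Komiyama, J., and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429.
- Jourdan, M. and Degenne, R. (2023). Non-asymptotic analysis of a UCB-based top two algorithm. *NeurIPS*.
- Jourdan, M., Degenne, R., Baudry, D., de Heide, R., and Kaufmann, E. (2022). Top two algorithms revisited. *NeurIPS*.
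- Kaufmann, E. and Koolen, W. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*.
- O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. *JRSS B*.
- Pericchi, L. R. and Sansó, B. (1995). A note on bounded influence in Bayesian analysis. *Biometrika*.
- Qin, C., Klabjan, D., and Russo, D. (2017). Improving the expected improvement algorithm. *NeurIPS*.
- Russo, D. (2016). Simple Bayesian algorithms for best arm identification. *COLT*.
- Shang, X., de Heide, R., Kaufmann, E., Ménard, P., and Valko, M. (2020). Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*. arXiv:1910.10945.

## A Proof of Lemma 5

The statement is invariant under reflection of $\pi$, so we may assume that $R(x)=x-q(x)$ is unbounded above. Fix a large constant $\Lambda$.

**Step 1: a point where the median moves.** We claim that there are points $x_0$ with $R=R(x_0)$ arbitrarily large and
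$$q(x_0+R/10)\ge q(x_0)+\Lambda/R .$$
The argument is that of Borel's growth lemma. If the claim fails, start from a point where $R$ is large and iterate $x\mapsto x+R(x)/10$. Each step raises $q$ by less than $\Lambda/R(x)$, and hence multiplies $R$ by at least $1.05$. Then $x\to\infty$ while $q(x)$ stays bounded, contradicting Lemma 2.

Take such a point with $R^2\ge10\Lambda$, and set
$$y_0=q(x_0)=x_0-R,\qquad y_1=y_0+\Lambda/R,\qquad z=x_0-R/2.$$
Then $z-y_1\ge0.4R$. Since $x\mapsto\pi_{1,x}[\theta\ge y_1]$ is continuous, some $x_1\in[x_0,x_0+R/10]$ has $q(x_1)=y_1$. We distinguish two cases.

**Step 2: the case $\pi_{1,x_1}[y_1\le\theta\le z]\ge1/4$.** Let $x=x_0-R/10$ and $y=(y_0+y_1)/2$. Lemma 2, applied at $x_0$, gives
$$\pi_{1,x}[\theta\ge y]\le2e^{-\Lambda/20}.$$
Next, $\pi_{m,x}\propto e^f\pi_{1,x_1}$ with $f(\theta)=(\theta-x_1)^2/2-m(\theta-x)^2/2$. For $\theta\le z$,
$$f'(\theta)=(m-1)(x-\theta)-(x_1-x)\ge0.4R-0.2R=0.2R.$$
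Hence
$$\pi_{m,x}[\theta\le y]\le4e^{f(y)-f(y_1)}\le4e^{-\Lambda/10}.$$
By stochastic monotonicity, whenever $u\le x\le u'$ we have $\theta<y<\theta'$ with probability at least $1-6e^{-\Lambda/20}$. Take $\sigma=-1$.

**Step 3: the remaining case.** Now $\pi_{1,x_1}[\theta\ge z]\ge1/4$ and $\pi_{1,x_1}[\theta\le y_1]=1/2$. Let $x=x_1$, $y=(y_1+z)/2$ and $s=R/10$. Then $y_1+s\le y-s$ and $y+s\le z-s$.

If $\pi_{m,x}[\theta\le y]\ge1/2$, Lemma 2 gives
$$\pi_{m,x-h}[\theta\ge y+s]\le2e^{-hs},\qquad\pi_{1,x+h}[\theta\le z-s]\le4e^{-hs},$$
and we take $\sigma=1$. Otherwise it gives
$$\pi_{m,x+h}[\theta\le y-s]\le2e^{-hs},\qquad\pi_{1,x-h}[\theta\ge y_1+s]\le2e^{-hs},$$
and we take $\sigma=-1$. By monotonicity, the required order fails with probability at most $6e^{-hR/10}$.

Choosing first $\Lambda$ and then $R$ large enough makes both failure probabilities smaller than $\rho$. ∎

## B Proof of Lemma 6

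**Step 1: a limit with a hole.** Let $R_0=\sup_x|q(x)-x|$. Since $\pi$ is not uniformly spread, there are $\varepsilon>0$ and points $x_k$ with $\pi(B(x_k,\varepsilon))/\pi(B(x_k,1))\to0$. Let $\nu_k$ be the law of $v=\theta-x_k$ under $\pi_{1,x_k}$.

Lemma 2, applied at $x_k\pm t$ with $h=s=t$, gives
$$\nu_k[\,|v|\ge R_0+2t\,]\le4e^{-t^2}.$$
Along a subsequence, $\nu_k$ thus converges weakly to a probability measure $\nu$, and all exponential functions are uniformly integrable. The law of $v$ under $\pi_{T,x_k+u}$ then converges weakly to
$$\nu_{T,u}(dv)\propto e^{-(T-1)(v-u)^2/2+uv}\,\nu(dv).$$
Each $\nu_{1,u}$ gives mass at least $1/2$ to both $[u-R_0,\infty)$ and $(-\infty,u+R_0]$. So the support of $\nu$ is unbounded in both directions. On the other hand,
$$\nu_k[\,|v|\le\varepsilon\,]\le e^{1/2}\,\frac{\pi(B(x_k,\varepsilon))}{\pi(B(x_k,1))}\to0,$$
so $\nu[\,|v|<\varepsilon\,]=0$. There is therefore a $\nu$-null interval $(y-g,y+g)$, with $g>0$, whose endpoints belong to the support of $\nu$.

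**Step 2: the posterior picks a side.** Let $0<\eta\le g$ and $u=y+\eta$. Points of the support to the left of $y$ are at distance at least $g+\eta$ from $u$. The interval $[y+g,y+g+\eta]$ has positive $\nu$-mass and lies within distance $g$ of $u$. Comparing these two regions, and arguing symmetrically at $y-\eta$, we get
$$\nu_{T,y+\eta}[v\le y]+\nu_{T,y-\eta}[v\ge y]\le C_\eta e^{-(T-1)g\eta}$$
for a constant $C_\eta$ independent of $T$.

Fix $N$. As $\nu[\{y\}]=0$, we can choose $k$ so large that $x=x_k+y$ satisfies
$$\pi_{T,x+\eta}[\theta\le x]+\pi_{T,x-\eta}[\theta\ge x]\le2C_\eta e^{-(T-1)g\eta}\qquad\text{for }T=1,\dots,N.$$
In the two-armed process, consider the event
$$G=\big\{\min(T_{N,1},T_{N,2})\ge bN/2,\ \ \mu_{N,1}\ge x+\eta,\ \ \mu_{N,2}\le x-\eta\big\}.$$
On $G$, monotonicity gives $a_{N,2}\le4C_\eta e^{-(bN/2-1)g\eta}$. This is smaller than $e^{-bg\eta N/3}$ once $N\ge N_0(\eta)$.

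**Step 3: change of measure.** Consider the means $(x+2\eta,x-2\eta)$. Each arm is pulled with conditional probability at least $b$. By Azuma's inequality and a union bound over sample sizes $T\ge bN/2$, the event $G$ has probability at least $1/2$ once $N_0(\eta)$ is large enough, uniformly in $x$.

The relative entropy of this $N$-round law with respect to $\mathbb P_x^{(2)}$ is $2\eta^2N$. Data processing gives
$$\tfrac12\ln\big(1/\mathbb P_x^{(2)}[G]\big)-\ln2\le2\eta^2N,$$
which is the claim. ∎

## C Proof of Theorem 5

We combine the over-allocation argument of Russo (2016) with a fluid limit, a viewpoint used for top-two rules by Bandyopadhyay et al. (2024). Label the best arm 1 and write $\Gamma=\Gamma_\beta^\star$.

Let $\psi_{t,i}$ be the probability of pulling arm $i$ in round $t$ given the past, and let $\Psi_{t,i}=\sum_{s\le t}\psi_{s,i}$. Let $E_n$ be the event that, for all arms $i$ and all $t\le n$,
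$$(\xi_{i,1}+\dots+\xi_{i,t})^2\le t\sqrt n\qquad\text{and}\qquad|T_{t,i}-\Psi_{t,i}|\le n^{2/3}.$$
Gaussian tails and Azuma's inequality give $\mathbb P_\mu[E_n^c]\le2Kn(e^{-\sqrt n/2}+e^{-n^{1/3}/2})$, which is summable.

**Step 1: posterior estimates.** We show that, uniformly on $E_n$ and over $K\le t\le n$ and $i\ne j$,
$$W_t(i,j)=w_{ij}(T_t)+o(n),\qquad-\ln\Pi_t[\theta_j>\theta_i]=w_{ij}(T_t)+o(n). \tag{4}$$
Let $\bar Q_t(\theta)=\frac12\sum_kT_{t,k}(\theta_k-\mu_k)^2$. Its infimum over $\{\theta_j>\theta_i\}$ is $w_{ij}(T_t)=O(n)$. On $E_n$, the triangle inequality gives $|Q_t^{1/2}-\bar Q_t^{1/2}|^2\le K\sqrt n/2$. So, for every fixed $\eta\in(0,1/2)$,
$$(1-\eta)\bar Q_t-O(\sqrt n)\le Q_t\le(1+\eta)\bar Q_t+O(\sqrt n).$$
This proves the first estimate.

Let $H$ be either $\{\theta_j>\theta_i\}$ or $\mathbb R^K$, and let $w=\inf_H\bar Q_t$. Since $\bar Q_t\ge\|\theta-\mu\|_2^2/2$,
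$$\int_He^{-Q_t}d\Pi\le e^{-(1-2\eta)w+O(\sqrt n)}\int e^{-\eta\|\theta-\mu\|_2^2/2}\,d\Pi ,$$
and the last integral is finite.

Conversely, $\bar Q_t$ has a minimizer over the closure of $H$ in the compact set $[\min_k\mu_k,\max_k\mu_k]^K$. Within distance $3\varepsilon$ of it, $H$ contains a ball of radius $\varepsilon$, on which $\bar Q_t\le w+O(\varepsilon n)$. By compactness and full support, the masses of these balls are bounded below for each fixed $\varepsilon$. As $\eta$ and $\varepsilon$ are arbitrary, $\ln\int_He^{-Q_t}d\Pi=-w+o(n)$. Taking the ratio for the two choices of $H$ proves (4).

**Step 2: fluid limits.** Take any sequence of histories in $E_n$ with $n\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $T_{\lfloor sn\rfloor}/n$ converges uniformly on $[0,1]$ to a continuous, coordinatewise nondecreasing function $x(s)$ with $\sum_ix_i(s)=s$. The functions $\Psi_{\lfloor sn\rfloor}/n$ have the same limit. It suffices to show that $x(1)=\omega^\beta$ for every such limit.

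Let $\mathcal I\subset(0,1]$ be a compact interval. By (4), the following hold uniformly over rounds $t$ with $t/n\in\mathcal I$.

- **Leader.** If $w_{ij}(x(s))>0$ on $\mathcal I$, then $j$ is the leader with probability $o(1)$, since $a_{t,j}\le\Pi_t[\theta_j>\theta_i]$.
- **Challenger.** If $w_{ij}(x(s))>w_{ik}(x(s))$ on $\mathcal I$ for some $k\ne i$, then, given leader $i$, the challenger is $j$ with probability $o(1)$. For T3C, this is because $W_t(i,j)>W_t(i,k)$. For TTTS, the probability is at most $\Pi_t[\theta_j>\theta_i]/\Pi_t[\theta_k>\theta_i]$.

**Step 3: every arm is explored.** Suppose that $Z=\{k:x_k(s)=0\}$ is nonempty for some $s>0$. Let $i$ be the arm with the largest mean outside $Z$. On some interval $[s-h,s]$, the coordinates in $Z$ vanish and the others are positive.

The means are distinct, so on this interval $w_{ij}>0=w_{ik}$ for $j\notin Z\cup\{i\}$ and $k\in Z$. Up to probability $o(1)$, either the leader is in $Z$, or the leader is $i$ and the challenger is in $Z$. Hence $\sum_{k\in Z}\psi_{t,k}\ge b-o(1)$, which gives $\sum_{k\in Z}x_k(s)\ge bh>0$. This is a contradiction.

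So all coordinates are positive on $(0,1]$. On compact subintervals, arm 1 is the leader with probability $1-o(1)$. It follows that $x_1(s)=\beta s$.

**Step 4: no arm is over-allocated.** Suppose that $x_j(1)>\omega_j^\beta$ for some $j\ne1$. Let $s_0<1$ be the last time at which $x_j(s)\le s\omega_j^\beta$. For each $s\in(s_0,1]$, some $k\ne1$ has $x_k(s)<s\omega_k^\beta$, and so
$$w_{1j}(x(s))>s\Gamma>w_{1k}(x(s)).$$
The strict inequality between the two costs persists near $s$. By Step 2, $x_j$ is locally constant on $(s_0,1]$. Then $x_j(1)=x_j(s_0)\le\omega_j^\beta$, a contradiction. Since both vectors sum to one, $x(1)=\omega^\beta$.

This proves the first limit of the theorem. The other two follow from (4) and
$$\max_{j\ne1}\Pi_n[\theta_j>\theta_1]\le1-a_{n,1}\le(K-1)\max_{j\ne1}\Pi_n[\theta_j>\theta_1].$$
The Borel–Cantelli lemma gives the almost sure statements. ∎
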